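\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper]{geometry}

\DeclareMathOperator{\opt}{opt}
\newcommand{\lpr}{\underline{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\compl}[1]{\overline{#1}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}

\begin{document}

\title[Tractable Decision Criteria for Backward Induction]{Tractable Decision Criteria for Backward Induction with Coherent Lower Previsions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{backward induction; lower prevision; choice function; maximality; E-admissibility; computational complexity; imprecise probability}

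\begin{abstract}
Normal form backward induction is known to solve decision trees correctly under maximality and under E-admissibility. We prove a converse. We consider decision criteria that are defined for all strictly positive credal sets on finite spaces, condition by the generalized Bayes rule, are unaffected by refining the possibility space, and maximize expected utility when probabilities are precise. Suppose that backward induction works for such a criterion, and that it differs from both maximality and E-admissibility by more than its treatment of ties. We show that deciding whether a gamble is optimal is then NP-hard, already at a single decision node, with beliefs given by a list of lower probabilities. We also show, without any complexity assumption, that this decision needs exponentially many evaluations of the lower prevision in the worst case. So, up to ties and unless $\mathrm{P}=\mathrm{NP}$, maximality and E-admissibility are the only such criteria that admit backward induction and can be applied at a node in polynomial time.
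\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A subject who cannot specify precise probabilities may describe her beliefs by a coherent lower prevision or, equivalently, by a convex set of probabilities \cite{walley}. She then needs a decision criterion to replace expected utility, and many have been proposed \cite{troffaes}. If her problem is sequential, she will also want to solve it one node at a time, since a decision tree usually has far too many strategies to list.

Huntley and Troffaes \cite{ht} asked which criteria allow this to be done efficiently. Building on Kikuti et al.~\cite{kikuti} and De~Cooman and Troffaes \cite{decooman}, they examined four criteria. Backward induction returns the normal form solution under \emph{maximality} and \emph{E-admissibility}, and it can fail under interval dominance and $\Gamma$-maximin.

This leaves open whether some other criterion would serve as well. There is reason to want one. Maximality may retain a great many options, while E-admissibility discards every compromise that is not best under some single probability. Intermediate criteria for which backward induction works do exist, as we shall see. But to be of use, a criterion must also be cheap to apply to the list of options that arises at each node. For maximality and E-admissibility, linear programming does this \cite{kikuti,utkin,nakharutai}.

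In this paper, we show that the two requirements together leave no other candidate. We assume that the criterion is defined for all strictly positive credal sets on finite spaces, conditions by the generalized Bayes rule, is unaffected by refining the possibility space, and maximizes expected utility in the precise case. Our main result, Theorem~\ref{thm:main}, is that if backward induction works for such a criterion, then either it is maximality or E-admissibility up to ties, or it is intractable at a single decision node. Intractability holds in two senses: the problem is NP-hard when beliefs are given by finitely many assessments, and it needs exponentially many evaluations when the lower prevision is available as a subroutine. We do not assume that the criterion is continuous, homogeneous, or derived from a preference relation.

The reason is that backward induction turns a single exception into a general law. If the criterion retains one gamble that is not E-admissible, then it retains every gamble on which two probabilities disagree sharply enough. If it rejects one strictly maximal gamble, then it obeys a rule of near unanimity, with a threshold that does not depend on the number of options. An intermediate criterion obeys both laws, and it is hard to tell which of them applies.

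Maximality and E-admissibility have been characterized before, by Seidenfeld et al.~\cite{ssk} in the case of E-admissibility, and by De~Bock \cite{debock}, following \cite{dbdc}, in both cases. Those results concern one choice function on a fixed space, and reach each criterion through an axiom specific to it. Here, one pair of requirements selects both. Hardness results for decision trees with sets of probabilities are known for particular criteria that violate backward induction, such as $\Gamma$-maximin \cite{fargier} and the Hurwicz criterion \cite{jeantet}. Deriving a criterion from its behaviour in trees goes back to Hammond \cite{hammond}, whose stronger requirements force a total preorder. The use of tractability as an axiom of choice follows Camara \cite{camara}, who applies it to expected utility with many simultaneous decisions.

Section~\ref{sec:background} recalls lower previsions and backward induction. Section~\ref{sec:criteria} defines criteria, gives an intermediate example, and states the main theorem. Section~\ref{sec:laws} proves the two laws, and Section~\ref{sec:computation} derives the lower bounds from them. Section~\ref{sec:assumptions} shows by examples that the assumptions are needed, and Section~\ref{sec:conclusion} concludes. A combinatorial result used for the second law is proved in the Appendix.

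\section{Lower Previsions and Decision Trees}
\label{sec:background}

\subsection{Gambles and Credal Sets}

We work under the assumptions of \cite{ht}. The \emph{possibility space} $\Omega$ is finite, and a \emph{gamble} is a function $X\colon\Omega\to\mathbb{R}$ with values in utiles. We write $I_A$ for the indicator of a set $A$, and $AX$ for $I_AX$. A \emph{credal set} is a non-empty closed convex set $\M$ of probability mass functions, each of which is strictly positive on $\Omega$. Its \emph{lower prevision} is
\[
 \lpr(X|A)=\min_{p\in\M}E_p(X|A).
\]
We omit the conditioning event when it is $\Omega$.

\subsection{Choice Functions}

A \emph{choice function} selects a non-empty subset $\opt(\X|A)$ of \emph{optimal} gambles from every non-empty finite set of gambles $\X$, given any non-empty event $A$. Two choice functions concern us most \cite{walley,levi}.

\begin{definition}
A gamble $X\in\X$ is
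\begin{enumerate}[label=(\roman*)]
\item \emph{maximal} if for every $Y\in\X\setminus\{X\}$ there is a $p\in\M$ with $E_p(X|A)\ge E_p(Y|A)$;
\item \emph{E-admissible} if there is a $p\in\M$ with $E_p(X|A)\ge E_p(Y|A)$ for every $Y\in\X\setminus\{X\}$.
\end{enumerate}
It is \emph{strictly maximal}, or \emph{strictly E-admissible}, if the corresponding condition holds with strict inequalities.
\end{definition}

\subsection{Normal Form Backward Induction}

A decision tree consists of decision nodes, chance nodes whose arcs are labelled by the events of a partition, and rewards at the leaves. It is \emph{consistent} if the events preceding any node have non-empty intersection. A \emph{strategy} fixes the subject's choices in advance, and so determines a gamble.

The \emph{normal form} method applies $\opt$ once, to the gambles of all strategies. \emph{Backward induction} starts from the leaves. At each node, it forms the strategies that can be assembled from those retained at the children, and retains the ones that are optimal given the events preceding the node. We say that \emph{backward induction works} for $\opt$ if the two methods return the same strategies for every consistent tree. Formal definitions are in \cite{ht,ht2}; we need only the following properties.

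A gamble is \emph{$A$-consistent} if each of its values is taken somewhere on $A$. In the first two properties, $\X$ and $\Y$ are non-empty finite sets of $A$-consistent gambles.

\begin{property}[Insensitivity to omission]\label{prop:omission}
If $\opt(\X|A)\subseteq\Y\subseteq\X$, then $\opt(\Y|A)=\opt(\X|A)$.
\end{property}

\begin{property}[Preservation of non-optimality]\label{prop:addition}
If $\Y\subseteq\X$, then $\opt(\X|A)\cap\Y\subseteq\opt(\Y|A)$.
\end{property}

\begin{property}[Backward mixture]\label{prop:mixture}
Let $A\cap B$ and $\compl{A}\cap B$ be non-empty, let $\X$ be a non-empty finite set of $A\cap B$-consistent gambles, and let $Z$ be $\compl{A}\cap B$-consistent. Then
\[
 \opt(A\X+\compl{A}Z\,|\,B)\subseteq A\opt(\X|A\cap B)+\compl{A}Z.
\]
\end{property}

\begin{theorem}[Huntley and Troffaes \cite{ht,ht2}]\label{thm:ht}
If backward induction works for $\opt$, then Properties~\ref{prop:omission}--\ref{prop:mixture} hold. The converse holds provided that two gambles of $\X$ that agree on $A$ are always both in, or both outside, $\opt(\X|A)$.
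\end{theorem}

The proviso implies the backward conditioning property, which is the remaining condition in their backward induction theorem.

\section{Decision Criteria}
\label{sec:criteria}

\subsection{Definition and Example}

A criterion should tell the subject how to choose whatever her beliefs are.

\begin{definition}\label{def:criterion}
A \emph{criterion} assigns a choice function to every credal set on every finite possibility space, subject to the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c:cond} \emph{Conditioning.} $X$ is optimal in $\X$ given $A$, under $\M$, if and only if its restriction to $A$ is optimal among the restrictions of the gambles in $\X$, under the credal set $\{p(\cdot|A)\colon p\in\M\}$ on $A$.
\item\label{c:ref} \emph{Refinement.} Let $f\colon\Omega\to\Omega'$ be onto, and let $\M'$ be the set of distributions of $f$ under the elements of $\M$. For gambles on $\Omega'$, $X$ is optimal in $\X$ under $\M'$ if and only if $X\circ f$ is optimal in $\X\circ f$ under $\M$.
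\item\label{c:prec} \emph{Expected utility.} If $\M=\{p\}$, then every optimal gamble maximizes $E_p$.
\end{enumerate}
Backward induction works for a criterion if it works for each of its choice functions.
\end{definition}

Conditions \ref{c:cond} and \ref{c:ref} say that only the possible conditional joint distributions of the rewards matter. All three conditions hold for maximality, E-admissibility, interval dominance, $\Gamma$-maximin, $\Gamma$-maximax, the Hurwicz criterion, and minimax expected regret. By \ref{c:cond}, a criterion is determined by its unconditional choices.

\begin{definition}
A criterion \emph{is maximality up to ties} if, in every problem, all strictly maximal gambles are optimal and all optimal gambles are maximal. Being \emph{E-admissibility up to ties} is defined in the same way. A criterion is \emph{intermediate} if backward induction works for it and it is neither maximality nor E-admissibility up to ties.
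\end{definition}

\begin{example}\label{ex:panel}
The subject appoints a panel of experts $p_1,\dots,p_m\in\M$, with weights $c_1,\dots,c_m>0$. The panel prefers $Y$ to $X$ when its expected gains from the exchange exceed twice its expected losses, that is, when
\begin{equation}\label{eq:panel}
 \sum_{i=1}^m c_i\,\varphi\bigl(E_{p_i}(Y-X|A)\bigr)>0,\qquad\text{where }\varphi(t)=\min\{t,2t\}.
\end{equation}
This amounts to a constant odds-ratio model \cite[\S2.9.4]{walley} over the experts. Call $X$ optimal if some panel prefers no $Y\in\X$ to it. Conditions \ref{c:cond}--\ref{c:prec} clearly hold.

Since $\varphi$ is superadditive and $\varphi(0)=0$, each panel has a strict partial order. Properties~\ref{prop:omission} and~\ref{prop:addition} hold for any union of choice functions induced by such orders \cite[Appendix]{ht}. If a panel supports $AX+\compl{A}Z$ given $B$, then the same experts with weights $c_ip_i(A|B)$ support $X$ given $A\cap B$. So Property~\ref{prop:mixture} holds, and backward induction works.

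Now let $\Omega=\{1,2\}$ and $1/4\le p(1)\le3/4$, and compare $0$ with the two gambles $1\pm2R(I_{\{1\}}-I_{\{2\}})$. Their expectations are $1+x$ and $1-x$, where $x$ ranges over $[-R,R]$. For $R>1$, the gamble $0$ is strictly maximal and not E-admissible. For $R=3$ it is optimal, as the two extreme points with equal weights give $\varphi(4)+\varphi(-2)=0$. For $R=2$ it is not, as $\varphi(1+x)+\varphi(1-x)\ge1$ for every expert. So this criterion is intermediate.
\end{example}

\subsection{The Main Theorem}

At each node, backward induction must solve the \emph{optimality problem}: given an explicit list $\X$ of rational gambles and some $X\in\X$, is $X\in\opt(\X)$? We consider two ways of supplying the subject's beliefs.

In the \emph{assessment model}, the input contains rational gambles $Z_i$ and rational lower bounds $\mu_i$ such that $\M=\{p\colon E_p(Z_i)\ge\mu_i\text{ for all }i\}$ is a credal set. This is the usual way of specifying a lower prevision.

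In the \emph{evaluation model}, the algorithm learns about $\M$ only by submitting gambles $Z$ of its choice. Each \emph{evaluation} returns $\lpr(Z)$, and some extreme point of $\M$ at which this value is attained. All other computation is free.

Maximality of $X$ is decided by $|\X|-1$ evaluations, each of which is a linear program in the assessment model. E-admissibility of $X$ is one linear feasibility problem over $\M$. It too takes polynomially many evaluations, when the extreme points of $\M$ are rational with a given polynomial bound on their length, by the equivalence of optimization and separation \cite[Thm.~6.4.9]{gls}.

\begin{theorem}[Tractability theorem]\label{thm:main}
Consider any criterion for which backward induction works. Unless it is maximality up to ties or E-admissibility up to ties, both of the following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{main:oracle} There is a $c>0$ such that, for all large $N$, any randomized algorithm that solves the optimality problem in the evaluation model, with probability at least $2/3$, needs at least $e^{cN}$ evaluations on some problem with $N+1$ gambles and $2N$ states.
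\item\label{main:np} The optimality problem in the assessment model is NP-hard, even when all assessments are lower probabilities and $\M$ is the credal set of a belief function.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:laws} and~\ref{sec:computation}. A mild convention on ties turns the theorem into an exact characterization. Call a criterion \emph{closed} if $X$ is optimal in $\{X\}\cup\Y$ whenever $X+\theta$ is optimal in $\{X+\theta\}\cup\Y$ for every $\theta>0$. Maximality and E-admissibility are closed, because credal sets are compact.

\begin{corollary}\label{cor:characterization}
Suppose $\mathrm{P}\ne\mathrm{NP}$. For a closed criterion, the following conditions are equivalent.
\begin{enumerate}[label=(\Alph*)]
\item Backward induction works, and the optimality problem in the assessment model can be solved in polynomial time.
\item The criterion is maximality or E-admissibility.
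\end{enumerate}
\end{corollary}

\begin{proof}
(B) implies (A) by \cite{ht} and linear programming. Under (A), Theorem~\ref{thm:main} shows that the criterion is one of the two up to ties. If $X$ is maximal, or E-admissible, in $\X$, then $X+\theta$ is strictly so against $\X\setminus\{X\}$, for every $\theta>0$. Closedness now gives (B).
\end{proof}

\section{Consequences of Backward Induction}
\label{sec:laws}

Throughout this section, we fix a criterion for which backward induction works. For a gamble $X$ and a finite set of gambles $\Y$, we write
\[
 X\prec\Y\quad\text{when}\quad X\notin\opt(\{X\}\cup\Y).
\]
The \emph{profile} of $X$ against a list $Y_1,\dots,Y_N$, in which repetitions are allowed, is the compact convex set
\[
 K=\{k(p)\colon p\in\M\}\subseteq\mathbb{R}^N,\qquad k_j(p)=E_p(Y_j-X).
\]
Inequalities between vectors, whether strict or not, hold in every coordinate. The vector of ones is $\one$.

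An \emph{extension} of $\M$ is a credal set on a finite product $\Omega\times\Xi$ whose set of marginals on $\Omega$ is exactly $\M$. We regard gambles on $\Omega$ as gambles on the product. By \ref{c:ref}, to prove $X\prec\Y$ it suffices to prove it in some extension.

\subsection{Transferring Rejections}

\begin{lemma}\label{lem:chain}
Suppose $X\prec\Y$, and every $Y\in\Y$ satisfies $Y\in\Z$ or $Y\prec\Z$. Then $X\prec\Z$.
\end{lemma}

\begin{proof}
Let $\X=\{X\}\cup\Y\cup\Z$. By Property~\ref{prop:addition}, neither $X$ nor any element of $\Y\setminus\Z$ is optimal in $\X$. Hence $\opt(\X)\subseteq\{X\}\cup\Z\subseteq\X$. By Property~\ref{prop:omission}, $\opt(\{X\}\cup\Z)$ equals $\opt(\X)$, which does not contain $X$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $f\colon\Omega\to\Omega'$ satisfy $f(A)=\Omega'$, and let $\M'$ be the set of distributions of $f$ under $p(\cdot|A)$, for $p\in\M$. If $X\prec\Y$ under $\M'$, then for every gamble $Z$ on $\Omega$,
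\[
 A(X\circ f)+\compl{A}Z\prec A(\Y\circ f)+\compl{A}Z\quad\text{under }\M.
\]
\end{lemma}

\begin{proof}
Let $\X=\{X\}\cup\Y$. By \ref{c:cond} and \ref{c:ref}, $X\circ f\notin\opt(\X\circ f|A)$. If $A=\Omega$, we are done. Otherwise, change $Z$ on $A$ to make it $\compl{A}$-consistent. Since $f(A)=\Omega'$, the gambles in $\X\circ f$ are $A$-consistent, and distinct ones differ on $A$. The claim follows from Property~\ref{prop:mixture} with $B=\Omega$.
\end{proof}

\begin{lemma}\label{lem:unanimity}
If $\lpr(Y-X)>0$, then $X\prec\{Y\}$. In particular, every optimal gamble is maximal.
\end{lemma}

\begin{proof}
Take $\theta>0$ below $\lpr(Y-X)$ and below $\min_{p\in\M}\min_{\omega}p(\omega)$. Let $Q$ be the polytope of mass functions $q$ with $q\ge\theta$ and $E_q(Y-X)\ge\theta$. Let $q_1,\dots,q_m$ be its extreme points, and $\bar q$ their average. For small $\eta>0$, we have $(p-\eta\bar q)/(1-\eta)\in Q$ for all $p\in\M$. So every $p\in\M$ is a mixture $\sum_ic_iq_i$ with all $c_i\ge\eta/m$.

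The mass functions $(\omega,i)\mapsto c_iq_i(\omega)$, where $c_i\ge\eta/m$ and $\sum_ic_iq_i\in\M$, therefore form an extension of $\M$. Given the second coordinate $i$, the distribution of $\omega$ is precisely $q_i$, under which $X\prec\{Y\}$ by \ref{c:prec}. Let $W_t$ equal $Y$ where $i\le t$, and $X$ elsewhere. Lemma~\ref{lem:embed} gives $W_{t-1}\prec\{W_t\}$ for $t=1,\dots,m$. Since $W_0=X$ and $W_m=Y$, Lemma~\ref{lem:chain} gives both claims.
\end{proof}

The next result carries a rejection from one problem to another, on an unrelated possibility space. We place the first problem on one branch of a chance node within the second.

\begin{proposition}\label{prop:transfer}
Suppose $X\prec\{Y_1,\dots,Y_n\}$ under $\M$, with profile $K$. Let $K'$ be the profile of $X'$ against $Y'_1,\dots,Y'_n$ under a credal set $\M'$ on $\Omega'$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item\label{t:dom} for every $k'\in K'$, there are $k\in K$ and $t\in[0,1/2]$ with $k'>tk$, and
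\item\label{t:pos} some $k'\in K'$ satisfies $k'>0$.
\end{enumerate}
Then $X'\prec\{Y'_1,\dots,Y'_n\}$ under $\M'$.
\end{proposition}

\begin{proof}
For $\theta>0$, consider the compact set
\[
 \Theta=\{(p',p,t)\in\M'\times\M\times[\theta,1/2]\colon k'(p')\ge tk(p)+2\theta\one\}.
\]
For small $\theta$, every $p'\in\M'$ and every $p\in\M$ occurs in some element of $\Theta$. Indeed, as the inequality in \ref{t:dom} is strict, we can take $t>0$ there. The pair $(p,t)$ that serves a given $p'$ then serves a neighbourhood of $p'$ for all small $\theta$, and finitely many such neighbourhoods cover $\M'$. Further, for small $\theta$, all $p\in\M$ occur with $t=\theta$ and the $p'$ given by \ref{t:pos}. Fix such a $\theta$.

With each element of $\Theta$, associate the product mass function $p'\otimes p\otimes r$ on $\Omega'\times\Omega\times\{-1,0,1\}$, where
\[
 r(0)=t,\qquad r(\pm1)=\frac{1-t}{2}\pm d,\qquad d=\frac{E_{p'}(X')+\theta-tE_p(X)}{2C}.
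\]
Here $C$ is a constant, so large that $|d|\le1/8$ throughout $\Theta$. These mass functions are strictly positive and form a compact set. Their convex hull is a credal set, and it is an extension of $\M'$.

Let $\xi$ be the last coordinate, and let $A$ be the event $\xi=0$. Given $A$, the distributions of the middle coordinate form exactly $\M$, because $\M$ is convex and every $p$ occurs. Put $W=AX+C\xi$ and $W_i=AY_i+C\xi$. By Lemma~\ref{lem:embed}, $W\prec\{W_1,\dots,W_n\}$. Under each $p'\otimes p\otimes r$ we have $E(C\xi)=2Cd$, so
\[
 E(W-X')=\theta,\qquad E(Y_i'-W_i)=k_i'(p')-tk_i(p)-\theta\ge\theta.
\]
By Lemma~\ref{lem:unanimity}, $X'\prec\{W\}$ and $W_i\prec\{Y_i'\}$. Now apply Lemma~\ref{lem:chain}.
\end{proof}

\begin{corollary}\label{cor:strict}
Every strictly E-admissible gamble is optimal.
\end{corollary}

\begin{proof}
Otherwise, some rejection $X\prec\{Y_1,\dots,Y_n\}$ has a profile containing a vector $k<0$. Choose $\delta>0$ with $k/2<-\delta\one$. On a space with two states, take a credal set and a gamble $Z$ whose expectations fill $[-\delta,\delta]$. The profile of $0$ against $Z,\dots,Z$, and that of $Z$ against $0,\dots,0$, both satisfy Proposition~\ref{prop:transfer}. So $\opt(\{0,Z\})$ is empty, which is impossible.
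\end{proof}

\subsection{Criteria Other Than E-admissibility}

The first law says that sufficiently sharp disagreement protects $X$, even when an average of the disagreeing probabilities prefers every alternative to it.

\begin{theorem}\label{thm:accept}
Suppose the criterion is not E-admissibility up to ties. Then there is an integer $R\ge1$ with the following property, for all $N$ and all credal sets. If the profile of $X$ against $Y_1,\dots,Y_N$ contains both $\one+R\sigma$ and $\one-R\sigma$, for some $\sigma\in\{-1,1\}^N$, then $X$ is optimal in $\{X,Y_1,\dots,Y_N\}$.
\end{theorem}

\begin{proof}
Suppose that every $R$ has a counterexample. We show that every optimal gamble is E-admissible. Together with Corollary~\ref{cor:strict}, this contradicts the hypothesis.

First, we show that under any credal set,
\begin{equation}\label{eq:midpoint}
 \lpr\bigl(\tfrac12Z_1+\tfrac12Z_{-1}-X\bigr)>0\quad\text{implies}\quad X\prec\{Z_1,Z_{-1}\}.
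\end{equation}
Write the points of the profile of $X$ against $Z_1,Z_{-1}$ as $(h+x,h-x)$, so that $h>0$ throughout. Suppose no point has both coordinates positive. Then the two relatively open sets on which one coordinate is positive are disjoint, and cover the profile. By connectedness one of them is the whole profile, and Lemmas~\ref{lem:unanimity} and~\ref{lem:chain} apply.

Suppose instead that some point has both coordinates positive. Choose $t\in(0,1/2]$ with $t<\min h$, and an integer $R\ge1$ with $tR\ge\max|x|$. The counterexample for $R$ is a rejection whose profile $K\subseteq\mathbb{R}^N$ contains $\one\pm R\sigma$ for some $\sigma$. The profile of $X$ against $Z_{\sigma_1},\dots,Z_{\sigma_N}$ consists of the vectors
\[
 h\one+x\sigma>t\bigl(\one+(x/t)\sigma\bigr),
\]
and $\one+(x/t)\sigma\in K$ by convexity. It also contains a positive vector. Proposition~\ref{prop:transfer} and Lemma~\ref{lem:chain} give \eqref{eq:midpoint}.

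Next, we show by induction on $r$ that
\begin{equation}\label{eq:dyadic}
 \lpr\Bigl(2^{-r}\sum_{i=1}^{2^r}Y_i-X\Bigr)>0\quad\text{implies}\quad X\prec\{Y_1,\dots,Y_{2^r}\}.
\end{equation}
For $r=0$, this is Lemma~\ref{lem:unanimity}. For $r>0$, let $Z_1$ and $Z_{-1}$ be the averages of the two halves of the list, each reduced by a small constant $\theta>0$. Then $X\prec\{Z_1,Z_{-1}\}$ by \eqref{eq:midpoint}. By induction, each of $Z_1$ and $Z_{-1}$ is rejected against its own half. Lemma~\ref{lem:chain} gives \eqref{eq:dyadic}.

Finally, let $X$ fail to be E-admissible in $\{X,Y_1,\dots,Y_N\}$. Its profile is then disjoint from $\{k\colon k\le0\}$. By strict separation, there are weights $w_j\ge0$, with sum one, such that $\lpr(\sum_jw_jY_j-X)>0$. By continuity we can take the weights to be dyadic rationals. So $X$ is not optimal, by \eqref{eq:dyadic} and Lemma~\ref{lem:chain}.
\end{proof}

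\subsection{Criteria Other Than Maximality}

Under maximality, $X$ survives as long as each alternative meets an objection from some probability, however few alternatives each probability objects to. The second law says that no other criterion is so tolerant.

\begin{theorem}\label{thm:reject}
Suppose the criterion is not maximality up to ties. Then for every $R\ge1$ there is an $\epsilon\in(0,1)$ with the following property, for all $N$ and all credal sets. Suppose the profile $K$ of $X$ against $Y_1,\dots,Y_N$ contains $\one$, and every $k\in K$ satisfies
\begin{equation}\label{eq:near}
 k\ge-R\one\qquad\text{and}\qquad|\{j\colon k_j<1/2\}|\le\epsilon N.
\end{equation}
Then $X\prec\{Y_1,\dots,Y_N\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:unanimity}, the hypothesis means that some strictly maximal gamble is rejected. Let $K_0\subseteq\mathbb{R}^n$ be its profile against the other gambles in that problem. By Corollary~\ref{cor:strict}, $n\ge2$. There are $k^1,\dots,k^n\in K_0$ and constants $\delta>0$ and $L\ge1$ such that $k^l_l\le-\delta$ and $k^l_i\le L\delta$ for all $i$ and $l$. Put $\lambda=\delta/(2n)$. For any $s\in[0,\lambda]^n$, the vector $\sum_l(s_l/\delta)k^l$ has the form $tk$, with $t\in[0,1/2]$ and $k\in K_0$, and
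\begin{equation}\label{eq:move}
 tk_i\le-s_i+L\sum_{l\ne i}s_l\qquad(i=1,\dots,n).
\end{equation}
Let $\epsilon$ be given by Proposition~\ref{prop:selection} in the Appendix, for these $n$, $L$, $\lambda$, and for $a=R+1$.

Now consider a problem as in the statement. We extend its credal set so as to record which alternatives each probability objects to. Let $V_0$ be the collection of subsets of $\{1,\dots,N\}$ with at most $\epsilon N$ elements, and let $V=V_0\setminus\{\emptyset\}$. For $v\in V_0$, let $r_v$ be the average of the point mass at $v$ and the uniform distribution on $V_0$. Consider the convex hull of the compact set
\[
 \{p\otimes r_v\colon p\in\M,\ v\in V_0,\ k_j(p)\ge1/2\text{ for all }j\notin v\}.
\]
Every $p\in\M$ occurs, by \eqref{eq:near}, so this is an extension of $\M$. Also $v=\emptyset$ occurs, because $\one\in K$. We work in this extension.

For $g\colon V\to\mathbb{R}$, set $g(\emptyset)=0$ and define the gamble
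\[
 \widehat g(\omega,v)=2g(v)-\frac1{|V_0|}\sum_{v'\in V_0}g(v').
\]
It depends linearly on $g$, and its expectation under $p\otimes r_v$ is $g(v)$. Call a finite family $\G$ of functions on $V$ \emph{forcing} if
\[
 W\prec\{W+\widehat g+\theta\colon g\in\G\}\qquad\text{for every gamble $W$ and every }\theta>0.
\]
We check conditions \ref{f:move}--\ref{f:sum} of the Appendix.

For \ref{f:move}, take $s_1,\dots,s_n\colon V\to[0,\lambda]$, and let $g_i=-s_i+L\sum_{l\ne i}s_l$. The profile of $W$ against the gambles $W+\widehat{g_i}+\theta$ is the convex hull of the vectors $(g_i(v)+\theta)_{i=1}^n$, over those $v$ that occur. By \eqref{eq:move}, each of these vectors satisfies condition \ref{t:dom} of Proposition~\ref{prop:transfer} with respect to $K_0$. So does their convex hull, because $\{tk\colon t\in[0,1/2],\ k\in K_0\}$ is convex. The vector for $v=\emptyset$ is $\theta\one$, which gives \ref{t:pos}. Hence $\{g_1,\dots,g_n\}$ is forcing.

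For \ref{f:mono}, if $g\le h$, then $W+\widehat g+\theta/2\prec\{W+\widehat h+\theta\}$ by Lemma~\ref{lem:unanimity}, and we apply Lemma~\ref{lem:chain}. For \ref{f:sum}, use the definition with $\theta/2$, first at $W$ and then at each $W+\widehat g+\theta/2$, and again apply Lemma~\ref{lem:chain}.

Let $B_j=\{v\in V\colon j\in v\}$. No point of $V$ lies in more than $\epsilon N$ of these sets. By Proposition~\ref{prop:selection}, the functions $h_j=1/4-(R+1)I_{B_j}$ form a forcing family, so
\[
 X\prec\{X+\widehat{h_j}+1/8\colon j=1,\dots,N\}.
\]
Under $p\otimes r_v$, the expectation of $Y_j-(X+\widehat{h_j}+1/8)$ is $k_j(p)-h_j(v)-1/8$. This is at least $1/8$ when $j\notin v$, and at least $5/8$ when $j\in v$. Lemmas~\ref{lem:unanimity} and~\ref{lem:chain} complete the proof.
\end{proof}

\section{Application to the Optimality Problem}
\label{sec:computation}

We now prove Theorem~\ref{thm:main}. Fix an intermediate criterion. Take $R$ from Theorem~\ref{thm:accept}, and then $\epsilon$ from Theorem~\ref{thm:reject}. These constants depend only on the criterion. In both constructions below, $X=0$, and the profile consists of the vectors $\one+Rx$, where $x$ ranges over a polytope in $[-1,1]^N$ that contains $0$. The gamble $0$ is optimal if this polytope contains two opposite corners of the cube. It is not optimal if every point of the polytope has few large coordinates.

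\subsection{Evaluations of the Lower Prevision}

We hide a random pair of corners, as in oracle lower bounds for the diameter of a convex body \cite{brieden}. The polytope that hides them is the budgeted uncertainty set of Bertsimas and Sim \cite{bertsimas}, and the probability estimate below is essentially theirs.

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:oracle}]
Let $\Omega=\{1,\dots,N\}\times\{-1,1\}$. For $x\in[-1,1]^N$ and $j=1,\dots,N$, define
\[
 p_x(i,s)=\frac{2+sx_i}{4N},\qquad Y_j(i,s)=1+2RNs\,I_{\{j\}}(i).
\]
Then $E_{p_x}(Y_j)=1+Rx_j$. Each polytope $Q\subseteq[-1,1]^N$ thus gives a credal set $\{p_x\colon x\in Q\}$, under which the profile of $0$ against $Y_1,\dots,Y_N$ is $\one+RQ$.

Let $b=\lfloor\epsilon N/(2R)\rfloor$, and let $N$ be so large that $b\ge1$. Put
\[
 Q=\Bigl\{x\in[-1,1]^N\colon\sum_j|x_j|\le b\Bigr\},
\]
and for $\sigma\in\{-1,1\}^N$ let $Q_\sigma$ be the convex hull of $Q\cup\{\sigma,-\sigma\}$. A point of $Q$ has at most $2Rb\le\epsilon N$ coordinates below $-1/(2R)$. So $0$ is not optimal for $Q$, by Theorem~\ref{thm:reject}. It is optimal for every $Q_\sigma$, by Theorem~\ref{thm:accept}.

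The extreme points of $Q$ have $b$ coordinates in $\{-1,1\}$, and the others zero. They remain extreme in $Q_\sigma$, since the smallest face of the cube containing one of them contains no other, and contains at most one of $\pm\sigma$.

An evaluation minimizes some linear function $x\mapsto y\cdot x$. Let $\tau$ be the $b$-th largest of the $|y_j|$, and let $y'$ be $y$ with its coordinates truncated to $[-\tau,\tau]$. Then
\[
 -\min_{x\in Q}y\cdot x=b\tau+\|y-y'\|_1,\qquad|y\cdot\sigma|\le|y'\cdot\sigma|+\|y-y'\|_1.
\]
So a valid answer for $Q$ is also valid for $Q_\sigma$, unless $|y'\cdot\sigma|>b\tau$. For uniformly random $\sigma$, this has probability at most $2e^{-b^2/(2N)}$, by Hoeffding's inequality.

Fix the answers for $Q$, and give the same answers for $Q_\sigma$ whenever they are valid. Run an algorithm that makes at most $q$ evaluations on $Q$ and on $Q_\sigma$, with the same random choices. The run on $Q$ is independent of $\sigma$, so the two runs differ with probability at most $2qe^{-b^2/(2N)}$. If the algorithm is correct with probability at least $2/3$ on each problem, they must differ with probability at least $1/3$. Hence $q\ge e^{b^2/(2N)}/6$, which is exponential in $N$.
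\end{proof}

All extreme points of these credal sets have coordinates in $\{1,2,3\}/(4N)$. So E-admissibility, like maximality, needs only polynomially many evaluations on the same problems.

\subsection{Finitely Many Assessments}

A \emph{label cover} instance consists of a bipartite multigraph with sides $U$ and $V$, in which all vertices of $V$ have the same degree $d\ge1$, together with a map $\pi_e\colon\Sigma\to\Gamma$ between finite alphabets for each edge $e$. A labelling $\ell$ assigns elements of $\Sigma$ to $U$ and elements of $\Gamma$ to $V$. It \emph{satisfies} $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. We use the following standard consequence of the PCP theorem \cite{almss} and parallel repetition \cite{raz}; for the regularity of the graph, see \cite{feige}.

\begin{theorem}\label{thm:labelcover}
For every $\delta>0$, there are alphabets $\Sigma$ and $\Gamma$ for which it is NP-hard to distinguish instances in which some labelling satisfies every edge from instances in which no labelling satisfies more than a fraction $\delta$ of the edges.
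\end{theorem}

Reducing label cover to the maximization of a Euclidean norm is a familiar technique; see for instance \cite{bln}. We need a version that reaches corners of the cube exactly, and that uses a simple credal set.

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:np}]
Take an instance of Theorem~\ref{thm:labelcover} with $\delta=\epsilon/(4R^2)$. Let $\Omega=U\times\Sigma\times\{-1,1\}$. Assess lower probability $1/(2|\Omega|)$ for each state, and $1/|U|$ for each block $\{u\}\times\Sigma\times\{-1,1\}$. The credal set consists of the mass functions
\[
 p(u,a,s)=\frac1{2|\Omega|}+\frac{y_u(a,s)}{2|U|},
\]
where each $y_u$ is an arbitrary probability mass function on $\Sigma\times\{-1,1\}$, zeros being allowed. This is the credal set of a belief function whose focal sets are the states and the blocks.

For each $v\in V$ and $\alpha\in\{-1,1\}^\Gamma$, define
\[
 Y_{v,\alpha}(u,a,s)=1+\frac{2R|U|}{d}\,s\sum_{e\text{ joining $u$ to $v$}}\alpha(\pi_e(a)).
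\]
There are $N=|V|2^{|\Gamma|}$ such gambles. The alphabets are fixed, so the construction takes polynomial time. Put
\[
 g_u(a)=y_u(a,1)-y_u(a,-1),\qquad z_v(b)=\frac1d\sum_{e=(u,v)}\ \sum_{a\colon\pi_e(a)=b}g_u(a),
\]
where the outer sum is over the $d$ edges at $v$. Then $\sum_a|g_u(a)|\le1$ and $\sum_b|z_v(b)|\le1$, and
\[
 E_p(Y_{v,\alpha})=1+Rx_{v,\alpha},\qquad\text{where }x_{v,\alpha}=\sum_b\alpha(b)z_v(b)\in[-1,1].
\]
Taking every $y_u$ uniform shows that the profile of $0$ against these gambles contains $\one$.

Suppose $\ell$ satisfies every edge. Fix $s\in\{-1,1\}$, and let each $y_u$ be the point mass at $(\ell(u),s)$. Then $x_{v,\alpha}=s\,\alpha(\ell(v))$. So the profile contains $\one\pm R\sigma$, with $\sigma_{v,\alpha}=\alpha(\ell(v))$, and $0$ is optimal by Theorem~\ref{thm:accept}.

Suppose instead that no labelling satisfies more than a fraction $\delta$ of the edges, and take any $p\in\M$. Averaging over $\alpha$ removes the cross terms in $x_{v,\alpha}^2$, so
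\[
 \frac1N\sum_{v,\alpha}x_{v,\alpha}^2=\frac1{|V|}\sum_{v,b}z_v(b)^2\le\frac1{d|V|}\sum_{e=(u,v)}\sum_a|g_u(a)|\,|z_v(\pi_e(a))|,
\]
where $e$ now ranges over all $d|V|$ edges. Label the vertices independently at random, so that $u$ receives $a$ with probability at least $|g_u(a)|$, and $v$ receives $b$ with probability at least $|z_v(b)|$. The right hand side is at most the expected fraction of satisfied edges, and hence at most $\delta$. If $1+Rx_{v,\alpha}<1/2$, then $x_{v,\alpha}^2>1/(4R^2)$. This can happen for at most $4R^2\delta N=\epsilon N$ indices. So $0$ is not optimal, by Theorem~\ref{thm:reject}.
\end{proof}

\subsection{Approximations}

When a criterion is expensive, one may try to replace it with a cheaper approximation, which need not itself admit backward induction \cite{ht}. The proofs above limit this too.

\begin{corollary}
Let $\opt_1$ and $\opt_2$ be intermediate criteria. Let $\opt$ be any assignment of choice functions to credal sets such that
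\[
 \opt_1(\X)\subseteq\opt(\X)\subseteq\opt_2(\X)
\]
for all credal sets and all $\X$. Then both lower bounds of Theorem~\ref{thm:main} hold for $\opt$.
\end{corollary}

\begin{proof}
Take $R$ from Theorem~\ref{thm:accept} for $\opt_1$, and then $\epsilon$ from Theorem~\ref{thm:reject} for $\opt_2$. The conclusions of both theorems hold for $\opt$, and the two proofs use nothing else.
\end{proof}

\section{The Role of the Assumptions}
\label{sec:assumptions}

Backward induction cannot be omitted from Theorem~\ref{thm:main}, since interval dominance and $\Gamma$-maximin need only linearly many evaluations. Nor can \ref{c:prec}, as is shown by the rule that retains every gamble. The next example shows that \ref{c:ref} is needed as well.

\begin{example}
Let $C$ be the cone of non-negative multiples of elements of $\M$. For $p\in\M$, let
\[
 S_p=\{q\colon q-p\in C\text{ and }2p-q\in C\}.
\]
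Call $X$ optimal if there is a $p\in\M$ such that, for each $Y\in\X$, some $q_Y\in S_p$ satisfies $\sum_\omega q_Y(\omega)(Y(\omega)-X(\omega))\le0$. Define conditional choices by \ref{c:cond}. Condition \ref{c:prec} clearly holds.

Each $p$ determines a strict partial order, so Properties~\ref{prop:omission} and~\ref{prop:addition} hold as in Example~\ref{ex:panel}. Restriction to $A\cap B$ is a linear map from the cone for $B$ onto the cone for $A\cap B$. After a common rescaling, it takes witnesses $p$ and $q_Y$ for $AX+\compl{A}Z$ to witnesses for $X$. So Property~\ref{prop:mixture} holds, and backward induction works.

When $\M$ is a segment, $S_p$ is obtained by multiplying the weight that $p$ gives to each endpoint by a factor in $[1,2]$. The rule then tests \eqref{eq:panel} for panels consisting of the endpoints. The problems in Example~\ref{ex:panel} therefore show that it is neither maximality nor E-admissibility up to ties. Yet, in the assessment model, the conditions on $p$ and the $q_Y$ form a linear program of polynomial size.
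\end{example}

It also matters how beliefs are supplied.

\begin{example}
Suppose $\M$ is given by a list of all its extreme points. In Example~\ref{ex:panel}, $\varphi$ is concave, so replacing an expert by the extreme points of which it is a mixture cannot increase the unconditional sum \eqref{eq:panel}. Optimality under that intermediate criterion is thus a linear feasibility problem, with one weight for each extreme point. This agrees with Theorem~\ref{thm:main}, because the credal sets of Section~\ref{sec:computation} have exponentially many extreme points.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

Solving a decision tree node by node asks two things of a criterion: the result should be the normal form solution, and each node should be manageable. Among criteria satisfying \ref{c:cond}--\ref{c:prec}, we found that, up to ties, only maximality and E-admissibility provide both. In the assessment model this assumes $\mathrm{P}\ne\mathrm{NP}$, and in the evaluation model it is unconditional. The two positive results of \cite{ht} are in this sense a complete list.

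Our lower bounds concern the worst case, and their constants depend on the criterion. Intermediate criteria may well be practical for small possibility spaces, or for credal sets with few extreme points. In the other direction, being tractable at each node does not make a whole tree tractable, because the lists of retained strategies can still grow quickly.

We kept the assumption of \cite{ht} that all probabilities are positive. A criterion defined on a larger class of credal sets inherits both lower bounds as soon as its restriction to positive ones is intermediate. Our results do not, however, determine how it should treat events of lower probability zero.

\appendix
\numberwithin{lemma}{section}

\section{Results for General Forcing Families}

Here we prove the combinatorial result used in Theorem~\ref{thm:reject}. It involves neither probabilities nor choice functions.

Fix an integer $n\ge2$ and real numbers $L\ge1$, $\lambda>0$ and $a>0$. Let $V$ be a set, and suppose that certain finite families of real functions on $V$ are called \emph{forcing}, subject to the following conditions.
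\begin{enumerate}[label=(F\arabic*)]
\item\label{f:move} For any $s_1,\dots,s_n\colon V\to[0,\lambda]$, the family $\{-s_i+L\sum_{l\ne i}s_l\colon i=1,\dots,n\}$ is forcing.
\item\label{f:mono} If $\G$ is forcing, $\mathcal{H}$ is finite, and every $g\in\G$ satisfies $g\le h$ for some $h\in\mathcal{H}$, then $\mathcal{H}$ is forcing.
\item\label{f:sum} If $\G$ is forcing, and $\mathcal{H}_g$ is forcing for each $g\in\G$, then $\{g+h\colon g\in\G,\ h\in\mathcal{H}_g\}$ is forcing.
\end{enumerate}
One may think of a game in which we repeatedly offer a family as in \ref{f:move}, and an opponent picks the member that is added to a running total. The \emph{overlap} of a list of subsets of $V$ is the largest number of its entries that contain a common point.

\begin{proposition}\label{prop:selection}
There is an $\epsilon\in(0,1)$, depending only on $n$, $L$, $\lambda$ and $a$, such that for every $N\ge1$ and all $B_1,\dots,B_N\subseteq V$ with overlap at most $\epsilon N$, the family
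\[
 \{1/4-aI_{B_j}\colon j=1,\dots,N\}
\]
is forcing.
\end{proposition}

We first treat lists whose overlap is a small power of their length, by a knockout tournament. We then reach a constant fraction by repeated sampling.

\begin{lemma}\label{lem:tournament}
There is an integer $\kappa\ge1$, depending only on $n$, $L$, $\lambda$ and $a$, with the following property. If $0<\tau\le1/2$, $m\ge\tau^{-\kappa}$, and $B_1,\dots,B_m$ have overlap at most $b$, then $\{\tau b-aI_{B_i}\colon i=1,\dots,m\}$ is forcing.
\end{lemma}

\begin{proof}
Let $a_0=0$ and $a_{r+1}=a_r+\min\{\lambda,(a_r+\tau)/L\}$. We claim that, for any list of $n^r$ sets,
\begin{equation}\label{eq:tournament}
 \Bigl\{-a_rI_{B_i}+\tau\sum_{l\ne i}I_{B_l}\colon i=1,\dots,n^r\Bigr\}
\end{equation}
is forcing. For $r=0$ the family is $\{0\}$, which is forcing by \ref{f:move}.

Split a list of $n^{r+1}$ sets into $n$ groups of equal size. By induction and \ref{f:sum}, the sums of one function \eqref{eq:tournament} from each group form a forcing family. Such a sum has $n$ distinguished indices $i_1,\dots,i_n$ with coefficient $-a_r$, and all other indices have coefficient $\tau$. Add to it the family \ref{f:move} with $s_l=(a_{r+1}-a_r)I_{B_{i_l}}$. In each resulting function, one distinguished index has coefficient $-a_{r+1}$, and the others have coefficient $-a_r+L(a_{r+1}-a_r)\le\tau$. The claim follows by \ref{f:sum} and \ref{f:mono}.

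As long as $a_r+\tau<L\lambda$, each step multiplies $a_r+\tau$ by $1+1/L$. After that, each step adds $\lambda$. So $a_r\ge a$ for some
\[
 r\le c+\frac{\log(1/\tau)}{\log(1+1/L)},
\]
where $c$ depends only on $L$, $\lambda$ and $a$. Since $\tau\le1/2$, we have $n^r\le\tau^{-\kappa}$ for a suitable $\kappa$. Apply the claim to the first $n^r$ sets, and use \ref{f:mono}.
\end{proof}

The next lemma is the usual probabilistic construction of an averaging sampler (see Zuckerman \cite{zuckerman}), with a tail bound in the square root form of Okamoto \cite{okamoto}. That form keeps the accumulated error small when the lemma is used repeatedly.

\begin{lemma}\label{lem:sampler}
Let $t$, $t'$ and $m$ be positive integers, let $\rho>0$, and define $\rho'$ by
\[
 \sqrt{\rho'}=\sqrt\rho+\sqrt{\log(2m)/t'}.
\]
There are $m$ lists, each with $t'$ entries from $\{1,\dots,t\}$, with the following property. For every $S\subseteq\{1,\dots,t\}$ with $|S|\le\rho t$, fewer than $t$ of the lists have more than $\rho't'$ entries in $S$.
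\end{lemma}

\begin{proof}
Choose all entries independently and uniformly. Fix $S$, let $H$ be the number of entries of one list that lie in $S$, and let $z=\sqrt{\rho'/\rho}>1$. The expectation of $z^H$ is at most $e^{t'\rho(z-1)}$. By Markov's inequality and $\log z\ge1-1/z$,
\[
 \Pr(H>\rho't')\le\exp\bigl(t'\rho(z-1)-t'\rho'(1-1/z)\bigr)=\exp\bigl(-t'(\sqrt{\rho'}-\sqrt\rho)^2\bigr)=\frac1{2m}.
\]
The probability that this happens for at least $t$ lists is at most $\binom mt(2m)^{-t}\le2^{-t}$. It never happens for $S=\emptyset$, and there are fewer than $2^t$ other sets. So some choice of lists works for all $S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:selection}]
Take $\kappa$ from Lemma~\ref{lem:tournament}, and an integer $D\ge\max\{8,2^\kappa\}$ to be fixed shortly. For $k\ge0$, define
\[
 N_k=D^{2^k},\qquad m_k=N_k^{3\kappa},\qquad\gamma_k=\sqrt{\frac{\log(2m_k)}{N_k}},\qquad\sqrt{\rho_k}=\frac1{\sqrt D}+\sum_{h\ge k}\gamma_h.
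\]
We have $\gamma_{k+1}^2\le2\gamma_k^2/N_k\le\gamma_k^2/4$, and $D^{-1/2}\le\gamma_0$. So the series converge, and
\[
 \rho_k\ge1/D,\qquad\sqrt{\rho_k}=\sqrt{\rho_{k+1}}+\gamma_k,\qquad\rho_0D\le9\gamma_0^2D=9\log(2D^{3\kappa}).
\]
Let $\beta_0=D^{-1/\kappa}\rho_0D$ and $\beta_{k+1}=\beta_k+1/N_k$. Then
\[
 \beta_k\le9D^{-1/\kappa}\log(2D^{3\kappa})+2/D\qquad\text{for all }k.
\]
Fix $D$ so large that this is at most $1/4$, and let $\epsilon=1/D$.

We claim that if $B_1,\dots,B_t$ have overlap at most $\rho_kt$, then
\begin{equation}\label{eq:claim}
 \{\beta_k-aI_{B_j}\colon j=1,\dots,t\}\quad\text{is forcing,}
\end{equation}
provided that either $k=0$ and $t=N_0$, or $k\ge1$ and $1\le t\le N_k$. For $k=0$, this is Lemma~\ref{lem:tournament} with $\tau=D^{-1/\kappa}$.

Assume the claim for $k$, and let $B_1,\dots,B_t$ have overlap at most $\rho_{k+1}t$, where $t\le N_{k+1}=N_k^2$. Apply Lemma~\ref{lem:sampler} with $t'=N_k$, $m=m_k$ and $\rho=\rho_{k+1}$, so that $\rho'=\rho_k$. Call the resulting lists $J_1,\dots,J_{m_k}$. Let $F_i$ be the set of $v\in V$ that lie in $B_j$ for more than $\rho_kN_k$ entries $j$ of $J_i$. Taking $S=\{j\colon v\in B_j\}$ in the lemma shows that the $F_i$ have overlap less than $t\le N_k^2$. By Lemma~\ref{lem:tournament} with $\tau=N_k^{-3}$, the family
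\[
 \{1/N_k-aI_{F_i}\colon i=1,\dots,m_k\}
\]
is forcing.

For each $i$, the $N_k$ sets $B_j\setminus F_i$, where $j$ runs through $J_i$, have overlap at most $\rho_kN_k$. By the induction hypothesis,
\[
 \{\beta_k-aI_{B_j\setminus F_i}\colon j\text{ in }J_i\}
\]
is forcing. Combine these families by \ref{f:sum}. Since $I_{F_i}+I_{B_j\setminus F_i}\ge I_{B_j}$, each resulting function is at most $\beta_{k+1}-aI_{B_j}$ for some $j$. Now \ref{f:mono} gives \eqref{eq:claim} for $k+1$.

Finally, given $N$, choose $k\ge1$ with $N\le N_k$. As $\epsilon\le\rho_k$ and $\beta_k\le1/4$, the proposition follows from \eqref{eq:claim} and \ref{f:mono}.
\end{proof}

\end{document}
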